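# The Partial Busy Period of a Many-Server Queue with General Service Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distribution of the partial busy period of the first-come first-served M/G/$N$ queue is determined in the limit of a large number of servers, for a fixed service-time distribution $G$ of finite mean. It is compared with the time that one server of speed $N$ takes to empty from an exponentially distributed initial workload. The Kolmogorov distance between the two vanishes, uniformly over traffic intensities in compact subsets of $(0,\infty)$, if and only if $(\log t)\int_t^\infty(1-G)\to0$. Consequences include an exponential limit below saturation and, for finite variance, a Mittag-Leffler limit at saturation with an explicit crossover. The approximation contains a single scale parameter. For service densities asymptotic to a multiple of $t^{-\alpha-1}$, $\alpha>2$, its exact asymptotics are obtained up to and including saturation. The critical busy period is then shorter than under exponential service by a factor of order $N^{1/(\alpha-1)}$, even when the means and variances agree.

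*MSC classification:* Primary 60K25; secondary 60F05, 90B22.

## 1. Introduction

A queue with Poisson arrivals starts afresh whenever it becomes completely empty. The time $T$ between two successive empty spells is the partial busy period (BP). For one server, and for infinitely many, its transform is classical whatever the service-time distribution $G$. In between, explicit results have largely been confined to exponential service.

Karlin and McGregor [11] treated the exponential model spectrally, and Artalejo and López-Herrero [2] computed its moments. Zuk and Kirszenblat [15] obtained the distribution for any number of servers $N$, together with large-$N$ forms at fixed traffic intensity $r$. For $r<1$ the form is exponential. For $r=1$ the rescaled survival function (SF) is $e^t\operatorname{erfc}\sqrt t$. All of this work relies on a birth-death structure.

For general service, the closest result concerns infinitely many servers. Hall [9] showed that, as the arrival rate grows, the BP divided by its mean is asymptotically exponential precisely when
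$$(\log t)\int_t^\infty (1-G(y))\,dy\to0. \tag{H}$$
Bounds for many-server queues with general service [7, 8, 10] address congestion, whereas emptying is a deviation of order $N$ in the opposite direction. The usual exponential limits for rare hitting times [12] require positive recurrence, which is lost at $r=1$. For the critical BP with one server, see [14].

The present work shows that (H) is necessary and sufficient for one formula to cover the stable, critical and overloaded M/G/$N$ queues together:
$$\mathbb E e^{-sT}\approx\frac{\gamma}{\gamma+\eta(s)}.$$
Here $\eta$ is the first-passage exponent of an M/G/1 queue and $\gamma$ is a scale parameter. Both forms found in [15] therefore hold for every $G$ of finite variance. The critical timescale, however, is not universal. We compute it for power-law densities of finite variance and find that it contains a power of $N$ determined by the tail index.

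## 2. Motivation

The application in [15] is an emergency department with several classes of patients, where the BP calculation requires a common exponential treatment time. Under first-come first-served (FCFS) order, independent Poisson classes with different service laws merge into one M/G/$N$ queue, so the present results remove that requirement. They also cover non-preemptive priorities among classes that share a general service law, since the order of service then does not affect the law of the number present.

A second application is regenerative simulation, in which the BP determines how many independent cycles a run contains. Exponential service is a tempting proxy for planning such a run. We show that, under (H), the proxy is asymptotically exact at fixed $r<1$, but that at saturation it can be wrong by a power of $N$.

Section 3 introduces a time change and states the main theorem, which is proved in Section 4. Section 5 extracts the limit laws. Section 6 evaluates the scale for power-law service times, and Section 7 concludes.

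## 3. Single-Server Clock

Service times have a fixed law $G$ on $(0,\infty)$ with mean 1 and second moment $m_2\le\infty$. The arrival rate is $\lambda=rN$. We write
$$\bar G=1-G,\qquad \bar G_e(t)=\int_t^\infty\bar G,\qquad G_e=1-\bar G_e,\qquad \phi(s)=\mathbb E[e^{-sT};T<\infty].$$

It is convenient to let the pairs (arrival time, service time) form a Poisson process of general intensity $dt\,\nu(dy)$. The original model has $\nu=\lambda G$. The arrival rate is the total mass $|\nu|$, and we set
$$\rho=\int y\,\nu(dy),\qquad \rho_h=\int\min(y,h)\,\nu(dy),\qquad \delta=1-\rho/N.$$

The Kiefer–Wolfowitz vector $W(t)=(W_1\le\dots\le W_N)$ lists the times that the servers need to finish the jobs present. Its coordinates decrease at unit rate until they reach zero. An arrival adds its service time to $W_1$, after which the vector is sorted. Each of these operations $F$ satisfies
$$w\le w'+x\mathbf 1\ \Longrightarrow\ F(w)\le F(w')+x\mathbf 1\qquad(x\ge0), \tag{1}$$
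a structure familiar from [4]. In particular, $W$ increases when jobs are added. We shall use the Harris inequality, which says that bounded decreasing functions of a Poisson process are nonnegatively correlated [13, Theorem 20.4].

Let $V=\sum_iW_i$. Let $U$ be the workload of a *fast server*, of speed $N$, fed by the same jobs. Both systems start empty unless stated otherwise. Then $U\le V$, so $W=0$ implies $U=0$. Put $p(t)=\mathbb P(W(t)=0)$.

Let $\ell(t)$ be the cumulative idle time of the fast server, and let $\tau(u)=\inf\{t:\ell(t)>u\}$. Equivalently, $\tau(u)$ is distributed as the time this server takes to empty from initial work $Nu$. It is classical that $\mathbb E[e^{-s\tau(u)};\tau(u)<\infty]=e^{-u\eta(s)}$, where $\eta(s)$ is the largest root of
$$\eta=s+\int(1-e^{-\eta y/N})\,\nu(dy). \tag{2}$$

In the stable case $\rho<N$, the pair $(W,U)$ is positive recurrent and regenerative. Its stationary version is the increasing limit of systems started empty in the remote past [3, Chapter XII]. Symbols without a time argument refer to this version at time 0, and $\pi_0=\mathbb P(W=0)$. The Pollaczek–Khinchine formula reads
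$$\mathbb P(U\le x)=\delta\sum_{n\ge0}(1-\delta)^nF_\nu^{*n}(x),\qquad F_\nu(dy)=\nu(y,\infty)\,dy/\rho. \tag{3}$$

For $\rho\le N$, we observe the $N$-server queue on the idle clock of the fast server:
$$Z(u)=W(\tau(u)),\qquad q(u)=\mathbb P(Z(u)=0).$$
On this clock the busy periods of the fast server occur at the epochs of a Poisson process of rate $|\nu|$. They act on $Z$ as independent, identically distributed (i.i.d.) maps satisfying (1). Between epochs, $Z$ decreases as $W$ does.

Since $Z$ starts from the least state, $\mathbb P(Z(u)\in B)$ is nonincreasing for every decreasing set $B$. When $\rho<N$, comparison of time averages identifies its limit as $\mathbb P(W\in B\mid U=0)$. Thus
$$\kappa(\nu)=\lim_{u\to\infty}q(u)$$
exists for $\rho\le N$, and equals $\pi_0/\delta$ for $\rho<N$.

Return to $\nu=\lambda G$, with any $r>0$, and put $\nu_s(dy)=\lambda e^{-\eta(s)y/N}G(dy)$. Because $\eta(s)$ is the largest root of (2), convexity shows that $\nu_s$ has load at most $N$. For $r\le1$ we have $\nu_0=\lambda G$. The scale parameter is
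$$\gamma=\lambda\kappa(\nu_0),\qquad\text{so that}\qquad \gamma=\frac{\lambda\pi_0}{1-r}\quad\text{for }r<1.$$
Let $T^*=\tau(\mathcal E/\gamma)$, where $\mathcal E$ is an independent unit exponential variable. Its transform is $\gamma/(\gamma+\eta(s))$.

**Theorem 1.** *If (H) holds then, for every $r_0\in(0,1)$,*
$$\lim_{N\to\infty}\ \sup_{r_0\le r\le1/r_0}\ \sup_{t\ge0}\ \big|\mathbb P(T>t)-\mathbb P(T^*>t)\big|=0.$$
*If (H) fails, the inner supremum does not tend to zero for any fixed $r<1$.*

For $r<1$ we have $\pi_0=1/(1+\lambda\mathbb ET)$, so the theorem recovers the whole distribution from $G$ and the mean BP.

## 4. Monotonicity Method

Fix $c_0>0$. Call $\nu$ *admissible* if $\rho\le N$ and
$$c_0Ne^{-y/c_0}G(dy)\le\nu(dy)\le NG(dy)/c_0.$$
Since $\eta(s)\le s+\lambda$, one choice of $c_0$ covers all the $\nu_s$ with $s\le1$ and $r_0\le r\le1/r_0$. Throughout, $N$ is large. Positive constants $c,C$ and asymptotic statements are uniform over admissible measures.

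If $\rho=N$, finitely many jobs arrive before $\tau(u)$. Thinning therefore gives
$$q_{(1-z)\nu}(u)\to q_\nu(u)\qquad(z\downarrow0). \tag{4}$$
This transfers uniform estimates from stable to critical queues.

### 4.1. Tightness

Let $I$ be the number of idle servers in stationarity. Since $\mathbb EI=N\delta$, the formula $\mathbb P^\circ(\cdot)=\mathbb E[I;\,\cdot\,]/(N\delta)$ defines a probability measure.

**Lemma 1.** *For stable admissible $\nu$ and $\Delta\ge C$,*
$$\mathbb P(W_N\le N\Delta\mid U=0)\ \ge\ \mathbb P^\circ(W_N\le\Delta)\ \ge\ e^{-CN\bar G_e(\Delta/2)}-e^{-cN}.$$

*Proof.* The process $V-U$ is Lipschitz, with derivative $I-N1\{U=0\}$. Stationarity gives
$$\mathbb E[f(V-U)I]=N\,\mathbb E[f(V);U=0]$$
for continuous $f$ of compact support. Thus $V$ given $U=0$ has the law of $V-U$ under $\mathbb P^\circ$. As $W_N\le V\le NW_N$, the first inequality follows.

Let $Y(s)$ be the sum of $\min(y,1)$ over jobs arriving in $(-s,0]$. Choose $c_1>0$ with $\mathbb EY(s)\ge2c_1Ns$. Chernoff's bound gives $\mathbb P(Y(n)<c_1Nn)\le e^{-c_2Nn}$. Let $\mathcal B$ be the union of these events over integers $n\ge1$.

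Suppose that $W_1\le t$, and that a job arriving at $-s$ starts service at time $b$. All later arrivals up to time 0 start in $[b,t]$, so $Y(s)\le N(t+1-b)$. Outside $\mathcal B$, therefore,
$$b\le t+1-c_1(s-1). \tag{5}$$
The job then finishes by $t+\Delta$ unless it belongs to
$$\mathcal R=\{(-s,y):y>\Delta/2+c_1s\}.$$
The mean number of jobs in $\mathcal R$ is $\mu\le CN\bar G_e(\Delta/2)$.

Put $\Psi(t)=\mathbb P(W_1\le t)$ and $\Psi^*=\sup_{t\ge0}\Psi(t)/(1+t)$. The event $W_1(0)\le t$ implies $W_1(-n)\le t+n$, which is independent of $Y(n)$. Hence
$$\mathbb P(W_1\le t,\mathcal B)\le\sum_{n\ge1}\Psi(t+n)e^{-c_2Nn}\le C\Psi^*(1+t)e^{-c_2N}. \tag{6}$$
The density of $F_\nu$ is uniformly bounded, so (3) gives $\mathbb P(U\le x)\le C\delta(1+x)$. Apply the Harris inequality to $\{W_1\le t\}$ and the event that $\mathcal R$ contains no job. Since $U\le NW_N$, we obtain
$$e^{-\mu}\Psi(t)\le C\delta N(t+\Delta)+C\Psi^*(1+t)e^{-c_2N}.$$

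Use this first with a fixed $\Delta$ for which $\mu\le c_2N/2$. The last term can be absorbed, giving $\Psi^*\le C\delta Ne^{c_2N/2}$. Then (6) at $t=0$ yields $\mathbb P^\circ(\mathcal B)\le e^{-cN}$.

Now let $\Delta\ge C$ be arbitrary. Since $I$ is decreasing, $\mathcal R$ is empty with $\mathbb P^\circ$-probability at least $e^{-\mu}$. As $W_1=0$ under $\mathbb P^\circ$, (5) completes the proof. ∎

### 4.2. Time Dilation

An initial backlog can be absorbed by stretching the arrival process slightly. The argument is a Poisson analogue of proving Harnack inequalities by coupling and change of measure [1].

**Lemma 2.** *If the initial state $w$ has $w_N\le\Delta$, then*
$$\mathbb P_w(Z(u+\Delta)=0)\ge q(u)\exp\left\{-\frac{|\nu|\Delta^2}{2u}-\Delta\sqrt{\frac{2|\nu|\log(1/q(u))}{u}}\right\}.$$
*The same holds with $(W,p)$ in place of $(Z,q)$.*

*Proof.* Put $x=\Delta/u$. Take the epochs and maps driving $Z$ from zero on $[0,u]$, and multiply the epochs by $1+x$. Let $Z'$ start at $w$ and be driven by the stretched configuration. By (1) and induction over the epochs,
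$$Z'((1+x)v)\le Z(v)+(\Delta-xv)\mathbf 1,\qquad 0\le v\le u.$$
Thus $Z(u)=0$ implies $Z'(u+\Delta)=0$.

Let $K$ be the number of epochs and $\bar K=\mathbb E[K\mid Z(u)=0]$. Restoring the correct Poisson rate and applying Jensen's inequality gives
$$\mathbb P_w(Z(u+\Delta)=0)\ge\mathbb E\big[e^{-|\nu|\Delta}(1+x)^K;Z(u)=0\big]\ge q(u)e^{-|\nu|\Delta}(1+x)^{\bar K}.$$
For $\theta>0$ we have $q(u)e^{-\theta\bar K}\le\mathbb Ee^{-\theta K}\le e^{|\nu|u(\theta^2/2-\theta)}$. Optimising over $\theta$ shows that
$$\bar K\ge|\nu|u-\sqrt{2|\nu|u\log(1/q(u))}.$$
Now use $x-x^2/2\le\log(1+x)\le x$. The proof for $W$ is identical. ∎

### 4.3. Rarity of the Empty State

**Lemma 3.** *Let $\nu$ be admissible and $1\le h\le u$. From any initial state with $U\le V$,*
$$\mathbb E\int_h^\infty1\{W(t)=0,\ \ell(t)\le2u\}\,dt\le CNu^2e^{-\rho_h}. \tag{7}$$
*If $\nu'\le\nu$ is also admissible and $d=|\nu-\nu'|\le1$, then*
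$$\Big|\frac1u\int_u^{2u}(q_\nu-q_{\nu'})\Big|\le CN^2u^2\sqrt d\;e^{-\rho_h(\nu')}. \tag{8}$$

*Proof.* From (2) and $\rho\le N$,
$$s\ge\int(e^{-\eta y/N}-1+\eta y/N)\,\nu(dy)\ge cN\min(\eta/N,1)^2.$$
Hence $\eta(s)\le C\sqrt{Ns}$ for $s\le1$, and consequently $\mathbb P(\tau(3u)\le CNu^2)\ge1/2$. Whenever $U\le Nh$, the fast server therefore has probability at least $1/2$ of accumulating more than $2u$ idle time within a further time $CNu^2$. A geometric-trials argument gives
$$\mathbb E\int_0^\infty1\{U(t)\le Nh,\ \ell(t)\le2u\}\,dt\le CNu^2. \tag{9}$$

If $W(t)=0$, then $U(t-h)\le Nh$. In addition, no job $(t',y)$ with $t-h<t'\le t$ has $t'+y>t$. The latter event has probability $e^{-\rho_h}$ and is independent of the past at $t-h$. So (9) implies (7).

For (8), note that
$$\int_u^{2u}q=\mathbb E\int_0^\infty1\{W(t)=0,\ u\le\ell(t)\le2u\}\,dt.$$
Construct $\nu$ by adding an independent stream to $\nu'$, and let $\zeta$ be the first arrival of that stream. The contributions from $t<\zeta$ agree.

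In either system, a contribution from $\zeta\le t<\zeta+h$ requires an extra arrival in $(t-h,t]$. The preceding argument bounds these contributions by $dh\cdot CNu^2e^{-\rho_h(\nu')}$. By the strong Markov property, those from $t\ge\zeta+h$ are at most the bound (7) times
$$\mathbb P(\ell(\zeta)\le2u)\le2u\,\eta_{\nu'}(d)\le Cu\sqrt{Nd}.$$
Adding the two bounds proves (8). ∎

**Proposition 1.** *The following hold uniformly over admissible measures.*

*(a) $\log\kappa=-\rho+o(N)$.*

*(b) Under (H), $q(e^{\varepsilon N})\sim\kappa$ for each $\varepsilon>0$. If $m_2<\infty$, then $q(N^{12})\sim\kappa$.*

*(c) Under (H), if $\nu'\le\nu$ and $|\nu-\nu'|\le e^{-bN}$ for a fixed $b>0$, then $\kappa(\nu')\sim\kappa(\nu)$.*

*Proof.* (a) Take $u=h$ fixed in (7). This gives $\kappa\le CNhe^{-\rho_h}$, while $\rho-\rho_h\le CN\bar G_e(h)$. The upper bound follows by taking $h$ large.

For the lower bound we may assume stability, by (4). Consider the infinite-server queue with the same input. It is empty at $t$ with probability at least $e^{-\rho}$. It agrees with our queue if no arrival in $[0,t]$ finds $N$ or more jobs. Both events are decreasing, so
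$$p(t)\ge e^{-\rho}\big[1-|\nu|t\,\mathbb P(\mathrm{Poisson}(\rho)\ge N)\big]. \tag{10}$$
Apply this to $(1-z)\nu$, and require the remaining stream to have no arrivals in $[0,t]$. Taking $z$ small shows that $p(t)\ge e^{-\rho-o(N)}$ for fixed $t$.

Also, $\mathbb P(W_N\le\Delta)\ge\delta\,\mathbb P^\circ(W_N\le\Delta)$. For large fixed $\Delta$, stationarity and Lemmas 1 and 2 give
$$\kappa=\pi_0/\delta\ge\exp\big\{-\rho-CN\big[\bar G_e(\Delta/2)+\Delta^2/t+\Delta/\sqrt t\big]-o(N)\big\}.$$
Let $N$, then $t$, then $\Delta$ tend to infinity.

(b) Let $u$ be $e^{\varepsilon N}$ or $N^{12}$ respectively, and put $\Delta=u^{1/4}$. In both cases $N\bar G_e(\Delta/2N)\to0$. For stable $\nu$, Lemma 1 gives $\mathbb P(Z_N(v)\le\Delta)\ge1-o(1)$ for all $v$.

In particular $q(u)\ge\kappa\ge\frac12e^{-|\nu|\Delta}$, so the exponent in Lemma 2 is $O(N\Delta^{-1/2})=o(1)$. Hence $q(v+u+\Delta)\ge(1-o(1))q(u)$ for all $v$. This inequality extends to $\rho=N$ by (4). Let $v\to\infty$.

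(c) Use (8) with $u=e^{bN/8}$ and $h$ a large constant. Since $\rho_h(\nu')\ge\rho(\nu)-CN\bar G_e(h)-h$, part (a) shows that the right side is $o(\kappa(\nu))$. Apply (b) to both measures. ∎

### 4.4. Proof of Theorem 1

Empty spells are exponential and alternate with BPs, so
$$\tilde p(s):=\int_0^\infty e^{-st}p(t)\,dt=\frac1{s+\lambda-\lambda\phi(s)}. \tag{11}$$
Write $\eta=\eta(s)$. The likelihood ratio of input $\nu_s$ to input $\lambda G$ on $[0,t]$ is $\exp\{\eta\ell(t)-st-\eta U(t)/N\}$. Therefore
$$e^{-st}p(t)=\mathbb E_{\nu_s}[e^{-\eta\ell(t)};W(t)=0].$$

Choose $b>0$ such that $\lambda\kappa\le e^{-2bN}$ and $\rho_1\ge3bN$ for all admissible measures. Put $u=e^{bN/2}$, and let $0<s\le1$. We split $\lambda\tilde p(s)$ into three parts.

- The part with $t\le1$ is $1+o(1)$, because $e^{-\lambda t}\le p(t)\le e^{-\lambda G_e(t)}$ and $G_e(t)\sim t$ at zero.
- The part with $t>1$ and $\ell(t)\le u$ is $o(1)$, by (7).
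- The remainder is $\lambda\int_u^\infty e^{-\eta v}q_{\nu_s}(v)\,dv$. By Proposition 1(b), it equals $(1+o(1))\lambda\kappa(\nu_s)e^{-\eta u}/\eta$.

If $\eta\ge e^{-bN}$, both the remainder and $\gamma/\eta$ are $o(1)$. Otherwise $\eta u=o(1)$ and $|\nu_0-\nu_s|\le r\eta$, so Proposition 1(c) makes the remainder asymptotic to $\gamma/\eta$. In both cases,
$$\lambda\tilde p(s)=(1+o(1))(1+\gamma/\eta).$$
By (11), $\phi(s)-\gamma/(\gamma+\eta(s))\to0$ uniformly for $s\le1$. Both transforms are $o(1)$ at $s=1$, since $\eta(1)\ge1$. The convergence is therefore uniform over all $s>0$.

Suppose that the SFs differ by at least a constant along a sequence $(N,r_N,t_N)$. Along a subsequence, $T/t_N$ and $T^*/t_N$ converge in law on $[0,\infty]$, and their limits coincide by the transform estimate. It suffices to exclude an atom at 1.

Since $\mathbb P(T^*>t)=\mathbb Ee^{-\gamma\ell(t)}$, the density of $T^*$ is at most $\gamma\mathbb P(U(t)=0)$, which is nonincreasing. So $T^*/t_N$ has density at most $2\gamma\mathbb E\ell(t_N)$ on $[1/2,\infty)$. If this bound stays finite along a further subsequence, there is no atom. Otherwise
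$$\gamma/\eta(1/t_N)=\gamma\,\mathbb E\int_0^\infty e^{-t/t_N}d\ell(t)\to\infty,$$
and the limit is concentrated at zero. This proves sufficiency.

Now suppose that (H) fails, and fix $r<1$. By monotonicity, $\lambda\bar G_e(e^{2\lambda})\ge c$ along a subsequence of $N$. For the stationary queue to be empty at 0, the jobs arriving after $-t$ must by themselves leave it empty. Independently, no earlier job $(-s,y)$ may have $y>s$. Thus
$$\pi_0\le p(t)e^{-\lambda\bar G_e(t)}. \tag{12}$$
Hence $p(t)\ge e^c\pi_0$ for $t\le e^{2\lambda}$.

Take $s=\lambda\pi_0$, which is $e^{-\lambda+o(N)}$ by Proposition 1(a). Then $\lambda\tilde p(s)\ge1+e^c-o(1)$, so $\liminf\phi(s)>1/2$ along the subsequence. But (2) gives $\eta(s)\sim s/(1-r)=\gamma$, so the transform of $T^*$ tends to $1/2$. ∎

## 5. Asymptotic Limits

With $\hat G_e$ denoting the Laplace–Stieltjes transform of $G_e$, equation (2) becomes
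$$s=\eta\,[1-r\hat G_e(\eta/N)]. \tag{13}$$
The limit laws follow by expanding this relation for $\eta$ of order $\gamma$.

### 5.1. Below Saturation

**Corollary 1.** *If (H) holds and $r<1$ is fixed, then $\pi_0\sim e^{-\lambda}$ and $\lambda e^{-\lambda}T$ converges in law to a unit exponential. If $m_2<\infty$, the same is true whenever $r_0N\le\lambda\le N-5\sqrt{N\log N}$.*

*Proof.* Equation (12) at $t=0$ gives $\pi_0\le e^{-\lambda}$. Stationarity of $e^{-\theta V}$ gives
$$\Big[N\theta-\lambda\int(1-e^{-\theta y})G(dy)\Big]\mathbb Ee^{-\theta V}=\theta\,\mathbb E[Ie^{-\theta V}].$$
Thus $V$ is distributed as $U$ plus an independent variable having the $\mathbb P^\circ$-law of $V$. This is a form of the work decomposition in [5].

Take $\Delta=e^{\varepsilon N}$, with $\varepsilon$ small, in the first case and $\Delta=N^3$ in the second. Lemma 1 and (3) yield $\mathbb P(V\le\Delta)\to1$. Lemma 2 and (10), at $t=\Delta^3$, then give $\pi_0\ge(1-o(1))e^{-\lambda}$. Finally, (13) gives $\eta(s)\sim s/(1-r)$ for $s$ of order $\lambda e^{-\lambda}$, and Theorem 1 applies. ∎

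### 5.2. Boundary Case: $r=1$

Let $\gamma_N$ be the value of $\gamma$ at $r=1$. By Proposition 1(a), $\gamma_N=e^{-N+o(N)}$.

**Corollary 2.** *(a) Suppose that $m_2<\infty$ and $(N-\lambda)/(m_2\gamma_N)\to\beta\in\mathbb R$. With $\sigma_N=2N/(m_2\gamma_N^2)$, for $s>0$,*
$$\phi(s/\sigma_N)\to\frac1{1-\beta+\sqrt{\beta^2+s}}.$$
*In particular, $\mathbb P(T>\sigma_Nt)\to e^t\operatorname{erfc}\sqrt t$ at $r=1$. If $\beta<0$, then $\mathbb P(T=\infty)\to2|\beta|/(1+2|\beta|)$.*

*(b) Suppose that $\bar G$ is regularly varying of index $-\alpha$, $1<\alpha<2$, and $r=1$. With $1/\sigma_N=\gamma_N[1-\hat G_e(\gamma_N/N)]$, we have $\phi(s/\sigma_N)\to1/(1+s^{1/\alpha})$.*

*Proof.* In (a), Proposition 1(c) gives $\gamma\sim\gamma_N$. For $r>1$, this is seen by comparing both $NG$ and $\nu_0$ with $Ne^{-\eta(0)y/N}G(dy)$, noting that $\eta(0)\le C(\lambda-N)$.

Put $\eta=\gamma_Nz$ in (13) and multiply by $\sigma_N$. The right side tends to $z^2+2\beta z$ in (a). In (b) it tends to $z^\alpha$, by Karamata's theorem. The positive roots converge, and Theorem 1 gives the limits. The assertion about $\mathbb P(T=\infty)$ uses $\eta(0)/\gamma_N\to2|\beta|$. ∎

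For exponential service, the Erlang formula and Proposition 1(c) give
$$\gamma_N\sim N\cdot N!/N^N\sim\sqrt{2\pi}\,N^{3/2}e^{-N}. \tag{14}$$
Then $N\sigma_N\sim e^{2N}/(2\pi N)$. This is the scale obtained in [15], where the unit of time is $1/N$.

## 6. Power-Law Service Times

Suppose now that $G$ has a density
$$g(t)\sim a\alpha(\alpha-1)t^{-\alpha-1},\qquad a>0,\quad\alpha>2.$$
Then $\bar G_e(t)\sim at^{1-\alpha}$. Put $\omega(t)=\int_t^\infty\bar G_e$.

**Theorem 2.** *For such $G$, uniformly in $r_0\le r\le1$,*
$$\kappa(\lambda G)\sim\frac{2Ne^{-\lambda}}{m_2}\int_0^\infty\bar G_e(t)\exp\Big\{-\frac{2(N-\lambda)}{m_2}\,\omega(t)-\frac N2\bar G_e(t)^2\Big\}dt. \tag{15}$$
*In particular,*
$$\gamma_N\sim\frac{\sqrt2\;\Gamma\!\big(\frac{\alpha-2}{2\alpha-2}\big)}{(\alpha-1)\,m_2}\Big(\frac{a^2N}2\Big)^{\frac1{2\alpha-2}}N^{3/2}e^{-N}. \tag{16}$$

Together with Theorem 1, this makes the asymptotic BP distribution explicit throughout $r_0\le r\le1$. Comparison of (14) and (16) gives the factor $N^{1/(\alpha-1)}$ stated in the abstract. Equation (16) follows from (15) by substituting $v=N\bar G_e(t)^2/2$.

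The mechanism is as follows. To be empty at time 0, the system must first stop receiving long jobs. This frees capacity, which drains a backlog of $N\omega(t)$ by time $-t$. While the backlog persists it delays other jobs, and the chance that none is pushed beyond time 0 is about $\exp\{-N\bar G_e(t)^2/2\}$. We justify this by matching upper and lower bounds.

### 6.1. Scaling

Define
$$t_N=N^{1/(2\alpha-2)},\qquad x_N=t_N^\alpha=\sqrt N\,t_N,\qquad \vartheta=2\delta x_N/m_2,$$
and
$$k(x)=\int_0^\infty a\alpha(\alpha-1)z^{-\alpha-1}\Big(x-\frac{az^{2-\alpha}}{\alpha-2}\Big)^+dz.$$
Thus $k(x)$ is the limit of $\int g(t)(xx_N-N\omega(t))^+dt$. If $xx_N=N\omega(t')$, integration by parts evaluates the latter integral as $N\bar G_e(t')^2/2$, which is at least $cx^{(2\alpha-2)/(\alpha-2)}$.

By dominated convergence, the right side of (15) is therefore asymptotic to $(2x_N/m_2)e^{-\lambda}\int_0^\infty e^{-\vartheta x-k(x)}dx$. For $r<1$, we must prove
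$$e^\lambda\pi_0\sim J(\vartheta):=\int_0^\infty\vartheta e^{-\vartheta x-k(x)}dx. \tag{17}$$

Let $\Pi$ be the input before time 0, restricted to jobs $(-s,y)$ with $y\le s$. The excluded region has intensity $\lambda$. So $e^\lambda\pi_0$ is the probability that the queue fed by $\Pi$ is empty at 0. This probability is nonincreasing in $\lambda$. Since $J(\infty)=1$, it suffices to treat bounded $\vartheta$.

It also suffices to treat $\delta\ge N^{-60}$. Indeed, (8) with $h=N$ and $u=N^{12}$ compares $\delta=N^{-60}$ with every smaller $\delta\ge0$, with error $o(e^{-N})$. Proposition 1(b) then extends (15) to those values.

Assume henceforth that $N^{-60}\le\delta\le C/x_N$, so that $J(\vartheta)$ is of order $\vartheta$. The law of large numbers and the elementary renewal theorem, applied to (3), give
$$\mathbb P(U\le xx_N)=1-e^{-\vartheta x}+o(\vartheta),\qquad \mathbb P(U\le xx_N)\le C\vartheta(1+x). \tag{18}$$
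The first relation holds locally uniformly in $x$, and the second for all $x\ge0$. Set
$$L=\log N,\qquad t_-=t_N/L^3,\qquad t_+=Lt_N,\qquad t_\infty=N^{180}.$$

An event of probability $o(\vartheta)$ is called *negligible*. Unless stated otherwise, the pathwise estimates below hold outside negligible events. We use three facts.

1. By the Bernstein–Freedman inequality [6], a martingale with jumps at most $B$ exceeds $x$, while its predictable variance is at most $v$, with probability at most $\exp\{-x^2/(2v+2Bx)\}$. Union bounds on a grid of mesh $1/N$ make our applications uniform in time up to $t_\infty$. In particular, jumps $O(t_+)$ and variance $O(Nt_+)$ give deviations $o(x_N)$, since $x_N^2/(Nt_+)=t_N/L$.
2. Truncation at $t_+$ has a small effect on means: $N\omega(t_+)$, $Nt_+\bar G_e(t_+)$ and $N\int_{t_+}^\infty y^2G(dy)$ are all $o(x_N)$.
3. By Doob's inequality on dyadic intervals, the centred work arriving in a period of length $s$, measured back from a fixed time, stays below $N\delta s/2$ for all $s\ge t_\infty$. The exceptional probability is $O(1/(N\delta^2t_\infty))$, which is negligible.

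### 6.2. Upper Bound

**Cost of delay.** Fix a small $\varepsilon>0$ and put $b=\sqrt{t_N}$. Remove from $\Pi$ the jobs with $\varepsilon t_N\le s\le t_+$ and $s-b<y\le s$. Their total work is $O(b\sqrt N)=o(x_N)$. Let $w(s)$ be the delay offered to an arrival at $-s$ in the reduced system, and let $w_b=\min(w,b)$.

If the queue fed by $\Pi$ is empty at 0, so is the reduced queue. Moreover, no removed job has $y>s-w_b(s)$. The removed jobs are independent of the reduced system, so
$$e^\lambda\pi_0\le\mathbb E[e^{-\mathcal K};\text{ reduced queue empty at }0], \tag{19}$$
where
$$\mathcal K=\lambda\int_{\varepsilon t_N}^{t_+}[\bar G(s-w_b(s))-\bar G(s)]\,ds=(1+o(1))N\int_{\varepsilon t_N}^{t_+}g\,w_b.$$

Offered delay decreases at rate at most one. Hence, if $w(s)>b$ somewhere in $[2\varepsilon t_N,t_+]$, then
$$\mathcal K\ge cNg(t_+)b^2\ge ct_N^{\alpha-2}L^{-\alpha-1}.$$
Such paths contribute $o(\vartheta)$ to (19). We may therefore assume that $w\le b$ on this interval, and that the reduced queue is empty at 0.

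**Backlog.** Let $X(s)$ be the work in $\Pi$ arriving in $(-s,0]$. Define
$$M=X-\mathbb EX,\qquad \Xi=\sup_{s\ge0}[M(s)-N\delta s].$$
Let $v_\infty(s)$ be the work at time $-s$ in the infinite-server queue fed by $\Pi$. Its residual times form a Poisson process of intensity $\lambda\bar G(x)dx$ on $(0,s]$. Consequently,
$$\mathbb E[v_\infty(s)+X(s)]=\lambda[s-\omega(0)+\omega(s)].$$
By facts 1 and 2, both $M$ and $v_\infty-\mathbb Ev_\infty$ are $o(x_N)$ on $[0,t_+]$. Also $v_\infty\ge\mathbb Ev_\infty-o(x_N)$ on $[0,t_\infty]$.

Let $B(t)\ge0$ be the work at time $-t$ in the reduced $N$-server queue, minus that in the reduced infinite-server queue. Work is processed at rate at most $N$, so for $s\ge t$,
$$B(t)\ge v_\infty(s)+X(s)-v_\infty(t)-X(t)-N(s-t)-o(x_N).$$
Maximise over $s\le t_\infty$, which suffices by fact 3. Values $s<t$ contribute only $o(x_N)$ to $\Xi$. Thus
$$B(t)\ge(\Xi-N\omega(t))^+-o(x_N),\qquad t\in\mathcal I:=[2\varepsilon t_N,t_N/\varepsilon]. \tag{20}$$

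**Backlog forces delay.** First consider a job arriving at $-t_+-s$, with $s\ge0$. Since $w(t_+)\le b$, the argument for (5) shows that it can be present at $-t$, $t\in\mathcal I$, only if $y>t_+/2+cs$. There are $O(N\bar G_e(t_+/2))=o(\sqrt N)$ such jobs. Each has at most $t$ work left, because the queue is empty at 0. Together they contribute $o(x_N)$ to $B(t)$.

A later job $(-s,y)$, with $s\ge2\varepsilon t_N$, contributes to $B$ a nonnegative function supported in $[s-y-b,s]$, whose integral is $w(s)y$. If $y\le b$, then $g=(1+o(1))g(s)$ on this support. For every $y$, we have $g\le C_\varepsilon L^{\alpha+1}g(s)$ on $\mathcal I$. Since $x_N\int_{\mathcal I}g=O(1)$,
$$\int_{\mathcal I}gB\le o(1)+\sum_{2\varepsilon t_N\le s\le t_+}g(s)\,w_b(s)\,y\,\big[1+o(1)+C_\varepsilon L^{\alpha+1}1\{y>b\}\big].$$

In forward time $w_b$ is predictable. The compensator of this sum is at most $(1+o(1))\mathcal K$, and each term is at most $1/t_N$. The exponential supermartingale with parameter $\sqrt{t_N}$ bounds the sum by $(1+o(1))\mathcal K+t_N^{-1/4}$, except with probability $\exp(-t_N^{1/4})$. With (20), this gives
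$$\mathcal K\ge(1-o(1))\,k_\varepsilon(\Xi/x_N)-o(1), \tag{21}$$
where $k_\varepsilon$ is $k$ with the integration restricted to $[2\varepsilon,1/\varepsilon]$.

**Law of the backlog.** Restore the independent jobs with $y>s$, and let $M'$ be their centred work. Then $U\le\Xi+\sup M'$. Those with $y>t_+$ have total mean work $o(x_N)$, and the rest have total variance $O(Nt_+)$. Hence $\sup M'=o(x_N)$ with probability tending to one. By independence, uniformly in $x$,
$$\mathbb P(\Xi\le xx_N)\le(1+o(1))\,\mathbb P\big(U\le(x+o(1))x_N\big).$$

The function $k_\varepsilon$ is nondecreasing and eventually grows linearly. Integration by parts in (19), using (18) and (21), yields
$$e^\lambda\pi_0\le\int_0^\infty\vartheta e^{-\vartheta x-k_\varepsilon(x)}dx+o(\vartheta).$$
Letting $\varepsilon\downarrow0$ proves the upper half of (17).

### 6.3. Lower Bound

**Comparison schedule.** Consider any non-preemptive schedule that starts jobs in arrival order and uses at most $N$ servers. By induction, it starts each job no earlier than FCFS does. It is enough to construct such a schedule that finishes by time 0.

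We adapt the dummy-job construction of Gamarnik and Goldberg [7]. Start at an arbitrarily remote time, with each server holding a dummy job whose residual time has law $G_e$. A server that becomes free takes the first waiting job, or a dummy if none is waiting.

Before $-t_+$, dummies have law $G$. The completion epochs of the servers then form independent stationary renewal processes, independent of the arrivals. A dummy started at $-s\in(-t_+,-t_-]$ has law $G$ conditioned on $(0,s]$. At $-t_-$ all dummies are discarded, and from then on every real job starts immediately. Call the schedule *feasible* if at most $N$ jobs are present throughout $[-t_-,0]$.

Define a measure $\tilde{\mathbb P}$ by three changes:

- Condition all $N$ residual times at $-t_+$ to be at most $t_+$.
- Give a real job started at $-s_j\in(-t_+,-t_-]$ the law $G$ conditioned on $(0,s_j]$.
- Condition on there being no job $(-s,y)$ with $s<t_-$ and $y>s$.

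Under $\tilde{\mathbb P}$ every job finishes by 0. Up to $-t_-$, the servers remain i.i.d. and independent of the arrivals. The probability that the FCFS queue is empty at 0 is at least
$$G_e(t_+)^N\,e^{-\lambda G_e(t_-)}\ \tilde{\mathbb E}\Big[\prod_jG(s_j);\ \text{feasible}\Big]. \tag{22}$$
All estimates below are uniform in the starting time, so they bound $\pi_0$.

Let $Q(t)$ be the number waiting at time $-t$. Let $A(t,s)$ and $D(t,s)$ count arrivals and completion epochs in $(-s,-t]$. Then $Q(t)$ is the maximum of $A(t,s)-D(t,s)$ over $s\ge t$, back to the starting time.

**Initial backlog.** We claim that, for each $x>0$,
$$\tilde{\mathbb P}(Q(t_+)\le xx_N)\ge1-e^{-\vartheta x}-o(\vartheta). \tag{23}$$
Look backwards from $-t_+$, and abbreviate $A(v)=A(t_+,t_++v)$ and $D(v)=D(t_+,t_++v)$. List the complete renewal intervals in the order in which they are encountered. They are i.i.d. with law $G$ and independent of the ages at $-t_+$. Let $\Sigma_n$ be their partial sums, and let $R(v)$ be the sum of the $N$ ages at time $-t_+-v$. Then
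$$\Sigma_{D(v)}=Nv+R(v)-R(0).$$

Each server is a stationary one conditioned on an event of probability $G_e(t_+)$, and a stationary age has mean $m_2/2$. Truncate the ages at $t_+$. Facts 1 and 2 give $R(v)\ge Nm_2/2-o(x_N)$ for all $v\le t_\infty$. Together with Markov's inequality for the excess, they give $R(0)\le Nm_2/2+o(x_N)$ with probability tending to one.

Let $n=\lfloor xx_N\rfloor$, and let $v_n$ be the backward time of the $n$th arrival. With probability tending to one, $Nv_n=xx_N+o(x_N)$. The variable
$$U'=\sup_{v\ge v_n}\big[\Sigma_{A(v)-n}-N(v-v_n)\big]$$
has the law of $U$ and is independent of $(v_n,R(0))$.

Fix $x'<x$. On the preceding events, $U'\le x'x_N$ implies $\Sigma_{A(v)-n}\le\Sigma_{D(v)}$ for $v_n\le v\le t_\infty$. Fact 3 gives the same for $v>t_\infty$. Thus $A-D\le n$ throughout. Independence and (18) prove (23) on letting $x'\uparrow x$.

**Drainage.** Under $\tilde{\mathbb P}$, one server can be generated as follows. Run a stationary renewal process conditioned to have an epoch in $(-t_+,0]$. At its last epoch $-\sigma$ before 0, discard the overrunning interval and start an independent renewal process. Repeat after every overrun.

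The first process has intensity $1/G_e(t_+)$ on $(-t_+,0]$, and $\sigma$ has density $\bar G/G_e(t_+)$ on $(0,t_+)$. The renewal function $\mathcal N=\sum_{n\ge1}G^{*n}$ satisfies $\mathcal N(z)\ge z-1$, by Wald's identity. Since $\bar G$ is decreasing, the first two processes together have intensity at $-t$, for $t_-\le t\le t_+$, equal to
$$\frac1{G_e(t_+)}\Big[1+\int_0^{t_+-t}\bar G(t+z)\,d\mathcal N(z)\Big]\ge1+\bar G_e(t)-\bar G(t).$$

Their combined count in $(-s,-t]$ has variance $O(s-t+1)$. For the first process this follows from $m_2<\infty$. The second contributes with probability $O(\bar G_e(t))$ and has conditional second moment $O((s-t+1)^2)$, while $t_+\bar G_e(t_-)\to0$. The count falls below its mean by at most $O(t_+)$. Fact 1 therefore gives, for all $t_-\le t\le s\le t_+$,
$$A(t,s)-D(t,s)\le-N\int_t^s(\bar G_e-\bar G)+L\sqrt{N(s-t+1)}.$$

On this range $\bar G=o(\bar G_e)$ and $\bar G_e\ge cL^{1-\alpha}N^{-1/2}$. Consequently,
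$$Q(t)\le\big(Q(t_+)+o(x_N)-(1-o(1))N\omega(t)\big)^++CL^{\alpha+1}\sqrt N. \tag{24}$$
Fix $x$ and work on $\{Q(t_+)\le xx_N\}$. Then (24) implies
$$\int_{t_-}^{t_+}Qg\le k(Q(t_+)/x_N)+o(1),\qquad Q\le CL^{\alpha+1}\sqrt N\ \text{ on }[t_-,2t_-]. \tag{25}$$

**Weight.** For an absolutely continuous nonincreasing $f$, accounting for each job's wait gives
$$\sum_jf(s_j)=\sum_{\text{arrivals at }-s\in(-t_+,-t_-]}f(s)+Q(t_+)f(t_+)+\int_{t_-}^{t_+}Q\,|f'|. \tag{26}$$

Take $f=\bar G$. The arrival sum is $\lambda[\bar G_e(t_-)-\bar G_e(t_+)]+o(1)$, because its variance is at most $N\bar G_e(t_-)\bar G(t_-)=t_N^{-1+o(1)}$. The same bound lets us replace $-\sum_j\log G(s_j)$ by $\sum_j\bar G(s_j)$, with error $o(1)$. Also,
$$Q(t_+)\bar G(t_+)=o(1),\qquad G_e(t_+)^N=e^{-\lambda\bar G_e(t_+)+o(1)}.$$
By (25), the complete weight in (22) is at least
$$\exp\{-\lambda-k(Q(t_+)/x_N)-o(1)\}. \tag{27}$$

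**Feasibility.** We count the real jobs present at time $-t$, for $t\le t_-$. Those started before $-t_+$ number $O(N\bar G_e(t_+/2))=o(\sqrt N)$.

A job started at $-s_j$ is present with conditional probability $[\bar G(s_j-t)-\bar G(s_j)]/G(s_j)$. Apply (26) to $\bar G(\cdot-t)$ and to $\bar G$, and use (24) and (25). These probabilities sum to at most
$$\lambda\int_{t_-}^{t_+}[\bar G(s-t)-\bar G(s)]\,ds+CL^{\alpha+1}\sqrt N.$$
Later arrivals contribute a Poisson number whose mean is the same integral term taken over $[t,t_-]$.

The integral over $[t,\infty)$ equals $G_e(t)$. By fact 1, the total number present is therefore at most
$$\lambda G_e(t)+CL^{\alpha+1}\sqrt N\le N-cL^{3\alpha-3}\sqrt N+CL^{\alpha+1}\sqrt N<N,$$
since $\alpha>2$. So the schedule is feasible outside a negligible event.

Combining (22), (23) and (27), and using the monotonicity of $k$, gives
$$e^\lambda\pi_0\ge\int_0^x\vartheta e^{-\vartheta z-k(z)}dz-o(\vartheta).$$
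Letting $x\to\infty$ proves (17), and with it Theorem 2. ∎

## 7. Conclusions

Under Hall's condition, and only under it, the partial BP of a large M/G/$N$ queue reduces uniformly to a single-server first-passage time with one scale parameter. For finite variance, the limiting shapes below and at saturation are those of the exponential model, and they are joined across a window of width $e^{-N+o(N)}$.

The scale has been evaluated to leading order for fixed $r<1$ under (H), for finite variance up to $\lambda=N-5\sqrt{N\log N}$, and for the power-law densities of Section 6 up to saturation. For other non-exponential distributions close to saturation, its exponential order is established here, but its prefactor remains open.

## References

1. Arnaudon M, Thalmaier A, Wang F-Y (2006) Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.* 130:223–233.
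2. Artalejo JR, López-Herrero MJ (2001) Analysis of the busy period for the M/M/c queue: An algorithmic approach. *J. Appl. Probab.* 38:209–222.
3. Asmussen S (2003) *Applied Probability and Queues*, 2nd ed. (Springer).
4. Baccelli F, Foss S (1995) On the saturation rule for the stability of queues. *J. Appl. Probab.* 32:494–507.
5. Boxma OJ, Groenendijk WP (1987) Pseudo-conservation laws in cyclic-service systems. *J. Appl. Probab.* 24:949–964.
6. Freedman DA (1975) On tail probabilities for martingales. *Ann. Probab.* 3:100–118.
7. Gamarnik D, Goldberg DA (2013) Steady-state GI/GI/n queue in the Halfin–Whitt regime. *Ann. Appl. Probab.* 23:2382–2419.
8. Goldberg DA, Li Y (2017) Heavy-tailed queues in the Halfin–Whitt regime. arXiv:1707.07775.
9. Hall P (1985) Heavy traffic approximations for busy period in an M/G/∞ queue. *Stochastic Process. Appl.* 19:259–269.
10. Hong Y (2025) An interpretable universal bound for multiserver queues via a leave-one-out technique. arXiv:2510.11015.
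11. Karlin S, McGregor J (1958) Many server queueing processes with Poisson input and exponential service times. *Pacific J. Math.* 8:87–118.
12. Keilson J (1979) *Markov Chain Models: Rarity and Exponentiality* (Springer).
13. Last G, Penrose M (2017) *Lectures on the Poisson Process* (Cambridge University Press).
14. Nazarathy Y, Palmowski Z (2022) On busy periods of the critical GI/G/1 queue and BRAVO. arXiv:2203.15456.
15. Zuk J, Kirszenblat D (2023) Exact results for the distribution of the partial busy period for a multi-server queue. arXiv:2309.01874.
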